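# HIGH-PROBABILITY CONVERGENCE ON MANIFOLDS FROM DESCENT ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian stochastic subgradient descent (RSSG) converges with high probability for weakly convex objectives on compact manifolds, even when the oracle has only a finite $p$-th moment, $1<p\le2$. The existing proof (Anonymous, 2026, Theorem 5.2) supplements an expected-descent inequality with a Lipschitz estimate, a displacement estimate, a variance bound, and Freedman's inequality. We show that all four can be removed. Because the proximal value is bounded, additive descent implies multiplicative descent, and Markov's inequality then gives an exponential tail. This proves the theorem with the same assumptions, stepsize, confidence dependence, and $\widetilde O(\varepsilon^{-2p/(p-1)})$ oracle complexity.

## 1 INTRODUCTION

Nonsmooth learning problems with orthogonality constraints often take the form

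$$\min_{x\in\mathcal M}f(x),\tag{1}$$

with $f$ weakly convex and $\mathcal M\subset\mathbb R^d$ a compact embedded manifold. Li et al. (2021) analyze RSSG for (1) in expectation under second-moment assumptions. Anonymous (2026) assume only a $p$-th moment. Their main theorem bounds the averaged squared stationarity residual by $O((1+\log(1/\delta))T^{-(p-1)/p})$ with probability at least $1-\delta$, without clipping.

Their proof has two stages. The first shows that the proximal gap $U_t$ satisfies

$$\mathbb E_tU_{t+1}\le U_t-a_t+b.\tag{2}$$

Here $a_t\ge0$ is a multiple of the squared residual, and $b$ has order $\eta^p$ for stepsize $\eta$. This already gives convergence in expectation. The second stage returns to the geometry to bound the conditional variance of $U_{t+1}$, and then applies martingale concentration. Is that second stage needed?

It is not. Compactness confines $U_t$ to an interval $[0,H]$, so $V_t=1+U_t/H$ lies in $[1,2]$. Hence (2) gives

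$$\mathbb E_tV_{t+1}\le V_t\Big(1-\frac{a_t}{2H}+\frac bH\Big)\le V_t\exp\Big(-\frac{a_t}{2H}+\frac bH\Big).\tag{3}$$

Iterating (3) bounds an exponential moment of $\sum_ta_t$, which is the quantity the theorem concerns. Table 1 compares the two proofs.

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Ingredient | Original proof | This proof |
|---|---|---|
| One-step expected descent | Proof of Theorem F.2 | Used |
| Bounded proximal value | Equation (38) | Used |
| Lipschitz continuity of the proximal value | Equation (39) | Not needed |
| Mean-square displacement bound | Proof of Lemma F.3 | Not needed |
| Variance of the centered increments | Equation (40) | Not needed |
| Freedman's inequality | Equation (42) | Not needed |

This note makes two contributions.

- We prove the high-probability theorem using only expected descent, boundedness, $1+u\le e^u$, and Markov's inequality. The descent inequality is proved in full, and no lemma of Anonymous (2026) is assumed.
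- We separate the probabilistic step from the geometry. It applies to any method with a bounded potential satisfying (2).

## 2 RELATED WORK

**Proximal descent on manifolds.** The proximal potential comes from Davis & Drusvyatskiy (2019) and its manifold version from Li et al. (2021). The closest work is Anonymous (2026), which contains the theorem and the only earlier proof known to us. The $p$-order distance bound (9) and the descent inequality in Lemma 5.1 are theirs, and Appendices A and B condense their arguments. Our change is the passage from descent to high probability.

**Unclipped methods under heavy tails.** For Euclidean weakly convex problems, Zhu et al. (2025) obtain high-probability bounds without clipping under sub-Weibull noise, and with clipping under finite moments. Fatkhullin et al. (2025) and Suvorikova et al. (2026) bound the error of unclipped convex SGD with polynomial dependence on $1/\delta$. The former show that such dependence is necessary on an unbounded domain. Liu et al. (2023) analyze moment generating functions directly under sub-Gaussian noise. Our exponential moment comes from the bounded potential instead.

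**Bounded potentials.** An increasing process whose expected future growth is uniformly bounded has exponential moments. This classical principle appears in Khas'minskii's lemma (Khas'minskii, 1959) and in the inequalities of Meyer (1966) and Garsia (1973); see also Kartashov & Mishura (2004). Lemma 5.2 is an elementary version for recursions of the type studied by Robbins & Siegmund (1971). We claim no novelty for the principle, only for its use to replace the variance analysis here.

## 3 SETTING AND GEOMETRIC PRELIMINARIES

We use the setting of Anonymous (2026). Let $\mathcal M\subset\mathbb R^d$ be a compact $C^2$ embedded submanifold with diameter $D$ and reach $\tau>0$. Write $P_x$ for the orthogonal projection onto $\mathrm T_x\mathcal M$. The standard characterization of reach (Federer, 1959, Theorem 4.18) gives

$$\|(I-P_x)(y-x)\|\le\frac{\|y-x\|^2}{2\tau},\qquad x,y\in\mathcal M.\tag{4}$$

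**Assumption 3.1** (Objective). *The function $f:\mathbb R^d\to\mathbb R$ is such that $f+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$. At points of $\mathcal M$, all subgradients of $f$ have norm at most $G$.*

Thus $f$ is continuous and attains its minimum $f_\star$ on $\mathcal M$. Every $g\in\partial f(x)$ satisfies

$$\langle g,y-x\rangle\le f(y)-f(x)+\frac\rho2\|y-x\|^2.\tag{5}$$

Let $(\mathcal F_t)$ be the history, with $x_t$ being $\mathcal F_{t-1}$-measurable, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Assumption 3.2** (Oracle). *For some $p\in(1,2]$ and $\sigma<\infty$, the sample $\widetilde v_t\in\mathrm T_{x_t}\mathcal M$ almost surely satisfies*

$$v_t:=\mathbb E_t\widetilde v_t\in P_{x_t}\partial f(x_t),\qquad\mathbb E_t\|\widetilde v_t-v_t\|^p\le\sigma^p.\tag{6}$$

### 3.1 PROXIMAL VALUE AND RESIDUAL

Fix $\bar\rho>q:=\rho+G/\tau$ and define

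$$\Phi(x)=\min_{y\in\mathcal M}\Big\{f(y)+\frac{\bar\rho}2\|y-x\|^2\Big\},\qquad\Theta(x)=\bar\rho\,\|x-\widehat x(x)\|,\tag{7}$$

where $\widehat x(x)$ is any measurable choice of minimizer. Every candidate value in (7) is at least $f_\star$, and a minimizer of $f$ on $\mathcal M$ is a candidate. Therefore

$$0\le\Phi(x)-f_\star\le H:=\frac{\bar\rho D^2}2,\qquad x\in\mathcal M.\tag{8}$$

### 3.2 THE RETRACTION HYPOTHESIS

A globally defined retraction consists of maps $\mathcal R_x:\mathrm T_x\mathcal M\to\mathcal M$ that send $0$ to $x$ and have the identity as their derivative at $0$. The original theorem is stated in terms of a constant $C_{\mathcal R,p}\ge0$ for which

$$\|\mathcal R_x(\xi)-y\|^2-\|x-y\|^2-2\langle\xi,x-y\rangle\le C_{\mathcal R,p}\|\xi\|^p\tag{9}$$

whenever $x,y\in\mathcal M$ and $\xi\in\mathrm T_x\mathcal M$. We keep this hypothesis. Appendix A verifies that every smooth, globally defined retraction has such a constant.

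## 4 THE UNCLIPPED SUBGRADIENT METHOD

From a deterministic $x_1\in\mathcal M$ and with stepsize $\eta>0$, RSSG makes one oracle call per iteration and sets

$$x_{t+1}=\mathcal R_{x_t}(-\eta\widetilde v_t),\qquad t=1,\dots,T.\tag{10}$$

The quantities in (2) are

$$U_t=\Phi(x_t)-f_\star,\qquad a_t=\frac{\eta(\bar\rho-q)}{2\bar\rho}\Theta(x_t)^2,\qquad b=\frac{\bar\rho}2C_{\mathcal R,p}\,\eta^p(G+\sigma)^p.\tag{11}$$

## 5 CONVERGENCE FROM BOUNDED DESCENT

Fix $\delta\in(0,1)$, and write $\ell=\log(1/\delta)$ and $\Delta=\Phi(x_1)-f_\star$.

### 5.1 From expected descent to exponential tails

The first lemma compares $x_{t+1}$ with the proximal point of $x_t$. It is the only step that involves the oracle or the retraction, and it is proved in Appendix B.

**Lemma 5.1** (Expected descent). *Under Assumptions 3.1–3.2 and* (9)*, the quantities in* (11) *satisfy* (2).

The second lemma is the iteration of (3). It is proved in Appendix C.

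**Lemma 5.2** (Bounded descent). *Let $H>0$ and $b\ge0$ be constants. Let $U_t\in[0,H]$ and $a_t\ge0$ be any $\mathcal F_{t-1}$-measurable variables satisfying* (2) *for $t=1,\dots,T$, with $U_1$ deterministic. Then, with probability at least $1-\delta$,*

$$\sum_{t=1}^Ta_t\le2\,(U_1+Tb+H\ell).\tag{12}$$

### 5.2 The high-probability bound for RSSG

Substituting (11) into (12) gives the main theorem.

**Theorem 5.3** (High-probability convergence of RSSG). *Let Assumptions 3.1–3.2 and* (9) *hold, and let $\bar\rho>q$. For each $\eta>0$, with probability at least $1-\delta$, the iterates* (10) *satisfy*

$$\frac1T\sum_{t=1}^T\Theta(x_t)^2\le\frac{4\bar\rho}{\bar\rho-q}\left[\frac{\Delta+H\ell}{\eta T}+\frac{\bar\rho}2C_{\mathcal R,p}(G+\sigma)^p\eta^{p-1}\right].\tag{13}$$

*If $G+\sigma>0$ and $\eta=\eta_0/((G+\sigma)T^{1/p})$ for any $\eta_0>0$, then on the same event*

$$\frac1T\sum_{t=1}^T\Theta(x_t)^2\le C_0(G+\sigma)\frac{1+\ell}{T^{(p-1)/p}},\tag{14}$$

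*where*

$$C_0=\frac{4\bar\rho}{(\bar\rho-q)\eta_0}\max\Big\{\Delta+\frac{\bar\rho}2C_{\mathcal R,p}\eta_0^p,\ \frac{\bar\rho D^2}2\Big\}.$$

*The right side of* (14) *is at most $\varepsilon^2$ once $T\ge\big(C_0(G+\sigma)(1+\ell)/\varepsilon^2\big)^{p/(p-1)}$. The oracle complexity is therefore $\widetilde O(\varepsilon^{-2p/(p-1)})$.*

Since $1+\ell\le1+\sqrt\ell+\ell$, this proves Theorem 5.2 of Anonymous (2026). The constant $C_0$ depends on the same parameters as theirs, and the stepsize does not use $\delta$. Numerically, $C_0$ is at most three times the admissible value displayed in their equation (43). Appendix D, which is not used elsewhere, recovers that particular value as well.

Taking $\eta=\eta_0T^{-1/2}$ in (13) gives the rate $O((1+\ell)T^{-(p-1)/2})$. This is their guarantee for RSSG when $p$ and $\sigma$ are unknown.

## 6 CONCLUSION

On a compact manifold, the inequality that proves convergence of RSSG in expectation also proves it with high probability. The oracle's moment bound is needed only for that inequality. The logarithmic dependence on $1/\delta$ follows from the bounded range of the proximal value.

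## REFERENCES

Anonymous. Weakly convex optimization on manifolds with heavy-tailed oracles. Submission to ICLR 2027, 2026.

Damek Davis and Dmitriy Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.

Ilyas Fatkhullin, Florian Hübler, and Guanghui Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.

Herbert Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93(3):418–491, 1959.

David A. Freedman. On tail probabilities for martingales. *The Annals of Probability*, 3(1):100–118, 1975.

Adriano M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. W. A. Benjamin, 1973.

N. Kartashov and Yu. Mishura. What random variable generates a bounded potential? *Journal of Applied Mathematics and Stochastic Analysis*, 2004(1), 2004.

R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4(3):309–318, 1959.

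Xiao Li, Shixiang Chen, Zengde Deng, Qing Qu, Zhihui Zhu, and Anthony Man-Cho So. Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. *SIAM Journal on Optimization*, 31(3):1605–1634, 2021.

Zijian Liu, Ta Duy Nguyen, Thien Hang Nguyen, Alina Ene, and Huy Lê Nguyen. High probability convergence of stochastic gradient methods. arXiv:2302.14843, 2023.

Paul-André Meyer. *Probability and Potentials*. Blaisdell, 1966.

Herbert Robbins and David Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

Alexandra Suvorikova, Egor Gladin, Darina Dvinskikh, Artem Agafonov, Mohammad Alkousa, Yuriy Dorn, Vladislav Matyukhin, and Alexander Gasnikov. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962, 2026.

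Tianxi Zhu, Yi Xu, and Xiangyang Ji. Stochastic weakly convex optimization under heavy-tailed noises. arXiv:2507.13283, 2025.

## A THE DISTANCE BOUND FOR SMOOTH RETRACTIONS

The left side of (9) is the first-order Taylor remainder at zero of $\xi\mapsto\|\mathcal R_x(\xi)-y\|^2$. By smoothness and compactness, the second derivative of this function has norm at most some $2L$, uniformly over $x,y\in\mathcal M$ and $\|\xi\|\le1$.

For $\|\xi\|\le1$, the remainder is thus at most $L\|\xi\|^2\le L\|\xi\|^p$. For $\|\xi\|>1$, it is at most $D^2+2D\|\xi\|\le(D^2+2D)\|\xi\|^p$, because $\mathcal R_x(\xi)\in\mathcal M$. So (9) holds with $C_{\mathcal R,p}=\max\{L,D^2+2D\}$. □

## B PROOF OF THE DESCENT LEMMA

*Proof of Lemma 5.1.* Put $\widehat x_t=\widehat x(x_t)$ and $w=\widehat x_t-x_t$, and write $v_t=P_{x_t}g$ with $g\in\partial f(x_t)$. Comparing $\widehat x_t$ with the candidate $x_t$ in (7) gives $f(\widehat x_t)-f(x_t)\le-\frac{\bar\rho}2\|w\|^2$. With (4) and (5), this yields

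$$\langle v_t,w\rangle=\langle g,w\rangle-\langle g,(I-P_{x_t})w\rangle\le\Big(\frac{\rho-\bar\rho}2+\frac G{2\tau}\Big)\|w\|^2=-\frac{a_t}{\bar\rho\eta}.\tag{15}$$

Now use $\widehat x_t$ as a candidate for $\Phi(x_{t+1})$, and apply (9) with $\xi=-\eta\widetilde v_t$:

$$U_{t+1}-U_t\le\frac{\bar\rho}2\Big(\|x_{t+1}-\widehat x_t\|^2-\|x_t-\widehat x_t\|^2\Big)\le\bar\rho\eta\langle\widetilde v_t,w\rangle+\frac{\bar\rho}2C_{\mathcal R,p}\eta^p\|\widetilde v_t\|^p.\tag{16}$$

Since $w$ is $\mathcal F_{t-1}$-measurable, (15) bounds the conditional mean of the first term on the right by $-a_t$. Minkowski's inequality and (6) give $\mathbb E_t\|\widetilde v_t\|^p\le(G+\sigma)^p$, so the second term has conditional mean at most $b$. □

## C PROOF OF THEOREM 5.3

*Proof of Lemma 5.2.* Let $V_t=1+U_t/H$. Using (2), then $1\le V_t\le2$ with $a_t,b\ge0$, and then $1+u\le e^u$, we get

$$\mathbb E_tV_{t+1}\le V_t-\frac{a_t}H+\frac bH\le V_t\Big(1-\frac{a_t}{2H}+\frac bH\Big)\le V_t\,e^{-a_t/(2H)}e^{b/H}.$$

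Set $A_t=a_1+\dots+a_t$ and $A_0=0$. Multiply by the $\mathcal F_{t-1}$-measurable factor $e^{A_t/(2H)}$ and take expectations:

$$\mathbb E\big[V_{t+1}e^{A_t/(2H)}\big]\le e^{b/H}\,\mathbb E\big[V_te^{A_{t-1}/(2H)}\big].$$

Since $V_{T+1}\ge1$ and $V_1\le e^{U_1/H}$, iteration gives $\mathbb E\,e^{A_T/(2H)}\le e^{(U_1+Tb)/H}$. By Markov's inequality, the event $A_T>2(U_1+Tb+H\ell)$ has probability at most $e^{-\ell}=\delta$. □

*Proof of Theorem 5.3.* If $D=0$, every residual is zero. Otherwise, (8) and Lemma 5.1 supply the hypotheses of Lemma 5.2 with $U_1=\Delta$. Dividing (12) by $\eta T(\bar\rho-q)/(2\bar\rho)$ gives (13). For the stated stepsize, $Tb=\frac{\bar\rho}2C_{\mathcal R,p}\eta_0^p$ and $\eta T=\eta_0T^{(p-1)/p}/(G+\sigma)$, which gives (14). □

## D THE ORIGINAL NUMERICAL CONSTANT

Theorem 5.3 is now proved. This optional appendix removes the factor of at most three noted in Section 5.2. It combines the displacement estimate of Anonymous (2026) with the usual Bernstein calculation (cf. Freedman, 1975), and we do not claim it as a simplification. In our notation, their equation (43) reads

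$$C_{\rm raw}=\frac{2\bar\rho}{(\bar\rho-q)\eta_0}\max\Big\{\Delta+Tb,\ \sqrt{8HTb},\ \frac{2H}3\Big\},\qquad Tb=\frac{\bar\rho}2C_{\mathcal R,p}\eta_0^p.$$

Let $X_t$ be the middle expression in (16). Then $|X_t|\le H$, $\mathbb E_tX_t\le b-a_t$, and $\sum_tX_t\ge U_{T+1}-U_1\ge-\Delta$. Factoring the difference of squares gives $|X_t|\le\bar\rho D\|x_{t+1}-x_t\|$. Hence (9) with $y=x$ gives $\mathbb E_tX_t^2\le4Hb$.

If $Hb=0$, all $a_t$ vanish almost surely. Otherwise, set $s=\sqrt{2HTb/\ell}$ and $\lambda=1/(s+H/3)$. The exponential series and $k!\ge2\cdot3^{k-2}$ for $k\ge2$ give

$$\mathbb E_te^{\lambda X_t}\le1+\lambda\mathbb E_tX_t+\frac{\lambda^2\,\mathbb E_tX_t^2}{2(1-\lambda H/3)}\le\exp\big\{\lambda(b-a_t+2Hb/s)\big\}.$$

Thus $\mathbb E\exp\{\lambda\sum_t(X_t+a_t-b-2Hb/s)\}\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^Ta_t\le\Delta+Tb+\frac{2HTb}s+\frac\ell\lambda=\Delta+Tb+\sqrt{8HTb\,\ell}+\frac{H\ell}3.$$

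Dividing by $\eta T(\bar\rho-q)/(2\bar\rho)$ bounds the averaged squared residual by $C_{\rm raw}(G+\sigma)(1+\sqrt\ell+\ell)\,T^{-(p-1)/p}$. □
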